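\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nc}{\mathcal{N}^{c}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ia}{I^{\mathtt{a}}}
\newcommand{\Ir}{I^{\mathtt{r}}}
\newcommand{\Ea}{E_0^{\mathtt{a}}}
\newcommand{\Er}{E_0^{\mathtt{r}}}
\newcommand{\ot}{\otimes}
\newcommand{\id}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Augustin Information for Channels with Quantum Inputs}
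\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Augustin information governs the exponents of constant composition codes. It is an average of R\'enyi divergences over input letters, so its definition requires a classical input. The R\'enyi information, in contrast, makes sense for every quantum channel. We ask what the Augustin information is when the prior is a density operator.

We answer this for finite-dimensional channels and the sandwiched divergence of order $\alpha\in(1/2,\infty)$. Firstly, we give a single-letter formula in terms of principal minors, which reduces to the usual one for classical-quantum channels with diagonal priors. Multiplied by $n$, it equals the R\'enyi capacity of $n$ channel uses restricted to a quantum type class (a highest-weight space), up to $O(\log n)$ for each $\alpha\neq1$. Secondly, we prove that it is additive and jointly continuous, that its auxiliary function is concave in the order, and that its maximum is the R\'enyi capacity. Its values for a channel and the complementary channel, at dual orders, sum to twice the entropy of the prior. Concavity in the prior can fail for every $\alpha>1$. As an application, we determine the strong converse exponent of entanglement-assisted constant composition codes, for types that converge within a fixed ordered eigenbasis, and we show that the best composition attains the unconstrained exponent.
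\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The exponential decay of the error or success probability of a channel code is described by one-parameter deformations of the mutual information. For a channel $W:x\mapsto W_x$ and a prior $P$, two of them are in constant use: the R\'enyi information of Sibson \cite{Sib69} and the Augustin information \cite{Aug78,Csi95},
\begin{align}
\Ir_\alpha(P,W)&=\inf_\sigma D^*_\alpha(P\circ W\|P\ot\sigma),\label{eq:r-cq}\\
\Ia_\alpha(P,W)&=\inf_\sigma\sum_xP(x)\,D^*_\alpha(W_x\|\sigma).\label{eq:a-cq}
\end{align}
Here $P\circ W$ is the joint input-output state and $D^*_\alpha$ is the R\'enyi divergence, taken in its sandwiched form \cite{MDS13,WWY14} when the outputs are quantum. The two quantities have the same maximum over $P$, but they differ at a fixed prior. Csisz\'ar \cite{Csi95} showed that \eqref{eq:a-cq} is the one that describes codes whose codewords all have type $P$. Nakibo\u{g}lu \cite{Nak19} gives a full account of the classical theory.

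Much of this theory has been carried over to quantum outputs. The Petz version of \eqref{eq:a-cq} appears in the sphere-packing and random coding bounds for constant composition codes \cite{DW17,CL25}. Mosonyi and Ogawa \cite{MO21} proved that the sandwiched version gives their strong converse exponent. Cheng, Gao and Hsieh \cite{CGH22} established equicontinuity in the prior, concavity of the auxiliary function $s\mapsto s\Ia_{1/(1+s)}$ on $(-1,0)$, and the resulting minimax identity for the strong converse exponent.

The two informations are handled quite differently in \cite{CGH22}. The R\'enyi information is identified with an amalgamated $L_p$-norm, which is defined for general inclusions of tracial von Neumann algebras and does not need a commutative input. The Augustin information is reached by tensoring the states $W_x$ along a string of type $P$, and this step needs letters. The same asymmetry is seen in coding theorems. For a quantum channel $\N$, the R\'enyi information determines the strong converse exponent of entanglement-assisted communication \cite{GW15,LY24}, but we know of no counterpart of \eqref{eq:a-cq}. This leads to the question studied here:
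\begin{quote}
\emph{What is the Augustin information of a quantum channel whose prior is a density operator $\rho$, and which codes does it describe?}
\end{quote}
Averaging over the eigenvectors of $\rho$ does not answer it, since at $\alpha=1$ this gives a Holevo quantity rather than the quantum mutual information.

Our answer uses the power function from Keyl's work on state estimation \cite{Key06}. Let $p_1\geq\dots\geq p_d$ be the eigenvalues of $\rho$, put $p_{d+1}=0$, and let $Y_{[k]}$ be the compression of $Y$ to the first $k$ eigenvectors. Then
\begin{equation}\label{eq:Delta}
\Delta_\rho(Y):=\prod_{k=1}^d\big(\det Y_{[k]}\big)^{p_k-p_{k+1}}.
\end{equation}
Given a Stinespring isometry $V:A\to B\ot E$ of $\N$, we define
\begin{equation}\label{eq:main}
\Ia_\alpha(\rho,\N):=H(\rho)+\inf_{\sigma_B}\sup_{\tau_E}\ \frac{\alpha}{\alpha-1}\log\Delta_\rho\Big(V^*\big(\sigma_B^{\frac{1-\alpha}{\alpha}}\ot\tau_E^{\frac{\alpha-1}{\alpha}}\big)V\Big),
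\end{equation}
where $H$ is the von Neumann entropy and $\sigma_B,\tau_E$ range over faithful states.

The main contribution of this paper is to show that \eqref{eq:main} plays the role of \eqref{eq:a-cq}, in finite dimensions and for $\alpha\in(1/2,\infty)$. As the type class of $\rho$ we take the highest-weight space $T^n_\rho\subset A^{\ot n}$. Its dimension is about $e^{nH(\rho)}$, and every i.i.d.\ state is flat on it. For $\alpha\neq1$, the R\'enyi capacity of $\N^{\ot n}$ restricted to $T^n_\rho$ is $n\Ia_\alpha(\rho,\N)+O(\log n)$, with an error bound that does not depend on the channel (Theorem~\ref{theo:type}). Thus \eqref{eq:main} is forced once the type classes are chosen. It reduces to \eqref{eq:a-cq} for classical inputs, and it is additive and jointly continuous (Proposition~\ref{prop:basic}). Its auxiliary function is concave in the order (Theorem~\ref{theo:concave}), and it is conjugate to the R\'enyi information, with the same maximum (Theorem~\ref{theo:var}).

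Two features have no counterpart among classical-input channels. The first is the identity (Theorem~\ref{theo:dual})
\begin{equation}\label{eq:dual}
\Ia_\alpha(\rho,\N)+\Ia_\beta(\rho,\Nc)=2H(\rho),\qquad \frac1\alpha+\frac1\beta=2,
\end{equation}
where $\Nc$ is the complementary channel. It exchanges the regions $s\in(-1,0)$ and $s\in(0,1)$ of the auxiliary function. The second is that for $\alpha>1$ the Augustin information need not be concave in $\rho$, even for a classical channel with a coherent prior (Proposition~\ref{prop:kink}).

On the operational side, we consider entanglement-assisted codes whose inputs lie in $T^n_{\rho_n}$, where $\rho_n\to\rho$ within a fixed ordered eigenbasis. Their strong converse exponent at rate $R$ is (Theorem~\ref{theo:sc})
\[
\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(R-\Ia_\alpha(\rho,\N)\big).
\]
This extends the formula of \cite{MO21} to quantum inputs. It also refines the unconstrained theorem of Li and Yao \cite{LY24}, which we use in the achievability part. The minimax identity of \cite{CGH22} survives the loss of concavity in the prior (Corollary~\ref{coro:minimax}). Table~\ref{table} summarizes the comparison.

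Our technique is to rescale $V$ by a triangular matrix on the input and by positive matrices on the outputs, so that the three marginals of the result satisfy a fixed-point condition. Obtaining such a scaling from a minimization goes back to Kempf and Ness \cite{KN79}, and triangular scalings to prescribed marginals were studied in \cite{Fra18,BFG18}. Fixed-point equations were used to prove additivity of R\'enyi quantities in \cite{HT16,MO21}. The closest precursor of Theorem~\ref{theo:type} is due to Franks and Walter \cite[Theorem~1.2]{FW20} (see also \cite{BCV21}), who computed the growth rate of the Hilbert space norm of the highest-weight component of a tensor power. We need an amalgamated norm instead, which involves an optimization over arbitrary states on $B^{\ot n}$ and $E^{\ot n}$. Schur--Weyl duality has long served as a quantum method of types; see \cite{Har05,Key06} and the recent work \cite{Gro26}.

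\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
& Classical input & Quantum input\\
\midrule
Type class & strings of type $P$ & highest-weight space $T^n_\rho$\\
Average over the prior & $\prod_xy_x^{P(x)}$ & $\Delta_\rho(Y)$\\
Link to the R\'enyi information & $D(P\|Q)$ & $\alpha\log\Delta_\rho(\eta^{-1/\alpha})-H(\rho)$\\
Auxiliary function concave in $s\in(-1,1)$ & yes & yes\\
Information concave in the prior, $\alpha>1$ & yes & not in general\\
\bottomrule
\end{tabular}
\medskip
\caption{The sandwiched Augustin information for classical and quantum inputs.}\label{table}
\end{table}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:scaling} constructs the scaling. Section~\ref{sec:info} treats the Augustin information and Section~\ref{sec:aux} its auxiliary function. The coding theorem is in Section~\ref{sec:app}, and Section~\ref{sec:concl} lists open problems.

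\section{Preliminaries and Notation}\label{sec:prelim}

All Hilbert spaces are finite-dimensional, and logarithms are natural. We write $\St(A)$ for the states on $A$, $d=\dim A$, and $D$ for the Umegaki relative entropy. A channel $\N$ from $A$ to $B$ comes with an isometry $V:A\to B\ot E$ such that $\N(X)=\Tr_E[VXV^*]$ and $\Nc(X)=\Tr_B[VXV^*]$. The letters $\sigma$ and $\tau$ always denote faithful states on $B$ and $E$. The order is parametrized by
\[
u=\frac{\alpha-1}{\alpha}=-s,
\]
so that $\alpha\in(1/2,\infty)$ corresponds to $u\in(-1,1)$, and the dual order in \eqref{eq:dual} corresponds to $-u$. We put
\[
K_u(\sigma,\tau):=V^*(\sigma^{-u}\ot\tau^u)V>0.
\]

\subsection{R\'enyi Information of a Quantum Channel}
The sandwiched divergence is $D^*_\alpha(\omega\|\gamma)=\frac1u\log\|\gamma^{-u/2}\omega\gamma^{-u/2}\|_\alpha$. For $\eta\in\St(A)$, let $\omega_{RB}$ be the result of applying $\N$ to a purification of $\eta$. The R\'enyi information and the R\'enyi capacity are
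\[
\Ir_\alpha(\eta,\N):=\inf_\sigma D^*_\alpha(\omega_{RB}\|\omega_R\ot\sigma),\qquad C_\alpha(\N):=\sup_\eta\Ir_\alpha(\eta,\N).
\]
At $\alpha=1$ the former is $I(\eta,\N)=H(\eta)+H(\N(\eta))-H(\Nc(\eta))$.

Identify operators $A\to B\ot E$ with vectors in $R\ot B\ot E$. The operator inside the norm is then the $RB$-marginal of $(\sigma^{-u/2}\ot\id)V\eta^{(1-u)/2}$, so it has the same nonzero eigenvalues as the $E$-marginal $Y$. H\"older's inequality and its reverse form give $\frac1u\log\|Y\|_\alpha=\sup_\tau\frac1u\log\Tr[Y\tau^u]$. Hence, as in \cite{MDS13}, for $0<|u|<1$,
\begin{equation}\label{eq:r}
\Ir_\alpha(\eta,\N)=\inf_\sigma\sup_\tau\frac1u\log\Tr\big[\eta^{1-u}K_u(\sigma,\tau)\big].
\end{equation}
For nonzero $X\geq0$, let $L_u(X,\N):=u\inf_\sigma\sup_\tau\frac1u\log\Tr[XK_u(\sigma,\tau)]$. When $X$ is a state, $-L_u/u$ is the sandwiched conditional entropy of $R$ given $B$. The duality of these entropies \cite{MDS13,Bei13} reads
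\begin{equation}\label{eq:Ldual}
L_u(X,\N)=L_{-u}(X,\Nc).
\end{equation}

\subsection{The Power Function}
An \emph{ordered eigenbasis} of $\rho$ is an orthonormal eigenbasis $e_1,\dots,e_d$ with eigenvalues $p_1\geq\dots\geq p_d$. A matrix is called \emph{triangular} if it is invertible and upper triangular in the chosen ordered eigenbasis. For such $b$ we put $\chi_\rho(b):=\prod_i|b_{ii}|^{2p_i}$. Only indices with $p_k>p_{k+1}$ contribute to \eqref{eq:Delta}. Hence $\Delta_\rho(Y)$ does not depend on the basis, and it depends on $Y$ only through its compression to $\supp\rho$.

\begin{lemm}[Properties of the Power Function]\label{lemm:Delta}
The function $\Delta_\rho$ is monotone and homogeneous of degree one on positive definite operators. For $X,Y>0$ the following hold.
\begin{enumerate}[(a)]
\item\label{D-a} $\Delta_\rho(b^*Yb)=\chi_\rho(b)\Delta_\rho(Y)$ and $\Delta_\rho((bb^*)^{-1})=\chi_\rho(b)^{-1}$ for triangular $b$.
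\item\label{D-b} $\Tr[\rho\log Y]\leq\log\Delta_\rho(Y)\leq\log\Tr Y-H(\rho)$.
\item\label{D-c} $H(\rho)+\log\Delta_\rho(Y)\leq\log\Tr[XY]+\log\Delta_\rho(X^{-1})$.
\end{enumerate}
\end{lemm}

\begin{proof}
Minors are monotone, and $\sum_kk(p_k-p_{k+1})=1$. Item \ref{D-a} follows from $(b^*Yb)_{[k]}=b_{[k]}^*Y_{[k]}b_{[k]}$. The operator Jensen inequality gives $\log\det Y_{[k]}\geq\Tr(\log Y)_{[k]}$, and hence the lower bound in \ref{D-b}. Hadamard's inequality gives $\Delta_\rho(Y)\leq\prod_iY_{ii}^{p_i}$, which is at most $e^{-H(\rho)}\Tr Y$ by the arithmetic-geometric mean inequality. For \ref{D-c}, factor $X=bb^*$ with $b$ triangular and apply \ref{D-a} and \ref{D-b} to $b^*Yb$.
\end{proof}

\subsection{Quantum Type Classes}\label{sec:types}
A state $\rho$ is an \emph{$n$-type} if all $\lambda_i:=np_i$ are integers. Its \emph{type class} is
\begin{equation}\label{eq:T}
T^n_\rho:=\Big\{\xi\in A^{\ot n}:\ b^{\ot n}\xi=\prod_ib_{ii}^{\lambda_i}\,\xi\ \text{ for all triangular }b\Big\}.
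\end{equation}
Let $\Pi_\rho$ be the projection onto $T^n_\rho$ and let $\pi_\rho:=\Pi_\rho/\dim T^n_\rho$. Differentiating \eqref{eq:T} shows that the one-site marginals of any state on $T^n_\rho$ average to $\rho$. Factoring $Y=b^*b$ gives $\Pi_\rho Y^{\ot n}\Pi_\rho=\Delta_\rho(Y)^n\Pi_\rho$ \cite{Key06}. So a faithful i.i.d.\ source conditioned on a type class is uniform, as in the classical method of types.

We use three standard consequences of Schur--Weyl duality \cite{FH91,Har05,Key06}. Put
\[
\delta_n:=\tfrac12d(d+1)\log(n+d).
\]
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} The space $T^n_\rho$ depends only on $\rho$ and $n$, lies in $(\supp\rho)^{\ot n}$, and is an irreducible representation of the permutation group $S_n$.
\item\label{T2} $0\leq nH(\rho)-\log\dim T^n_\rho\leq\delta_n$.
\item\label{T3} There is a measure $\nu$ on the $n$-types, of total mass at most $e^{\delta_n}$, with $\int\Pi_\rho\,\mathrm{d}\nu(\rho)=\id$.
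\end{enumerate}
For \ref{T2}, the Frobenius formula shows that $\dim T^n_\rho$ lies between $(n+d)^{-d(d-1)/2}\binom n\lambda$ and $\binom n\lambda$, and the multinomial coefficient lies between $(n+1)^{-d}e^{nH(\rho)}$ and $e^{nH(\rho)}$. In \ref{T3}, each of the at most $(n+1)^d$ unitary orbits of $n$-types carries its invariant measure. The mass of an orbit is the dimension of the corresponding irreducible representation of $U(d)$, which is at most $(n+1)^{d(d-1)/2}$.

\section{Triangular Scaling of the Stinespring Isometry}\label{sec:scaling}

In this section we show that
\[
F_u(\sigma,\tau):=\frac1u\log\Delta_\rho\big(K_u(\sigma,\tau)\big)
\]
has a unique saddle point once unused dimensions are removed.

\begin{lemm}[Reduction to Supports]\label{lemm:reduce}
Let $0<|u|\leq1$. Suppose that $\rho$ and $\eta$ are supported in $A_0\subset A$ and that $VA_0\subset B_0\ot E_0$. Then $\inf_\sigma\sup_\tau F_u$ and the right-hand side of \eqref{eq:r} do not change when $A,B,E$ are replaced by $A_0,B_0,E_0$.
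\end{lemm}

\begin{proof}
Both objectives depend only on the compressions of $\sigma^{-u}$ to $B_0$ and of $\tau^u$ to $E_0$. Let $\gamma$ be a faithful state and $\hat\gamma$ its normalized compression to a subspace. For $r\in(0,1]$, the operator Jensen inequality shows that the compression of $\gamma^r$ is at most $\hat\gamma^r$, and that of $\gamma^{-r}$ is at least $\hat\gamma^{-r}$. For either sign of $u$, passing to $\hat\sigma$ therefore cannot increase the objective, and passing to $\hat\tau$ cannot decrease it. Conversely, a faithful state $\gamma$ on a proper subspace extends to $(1-\epsilon)\gamma\oplus\epsilon\gamma'$, which shifts the objective by $\pm\log(1-\epsilon)$.
\end{proof}

We call $(\rho,\N)$ \emph{reduced} if $\rho$, $\N(\rho)$ and $\Nc(\rho)$ are faithful. By the lemma, this can always be arranged.

\begin{defn}
Let $(\rho,\N)$ be reduced and $u\in[0,1)$. A \emph{$u$-scaling} is a triple $(b,\sigma,\tau)$, with $b$ triangular, such that $\phi:=(\sigma^{-u/2}\ot\tau^{u/2})Vb$ satisfies
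\begin{equation}\label{eq:scaling}
\phi^*\phi=\rho,\qquad\Tr_E[\phi\phi^*]=\sigma,\qquad\Tr_B[\phi\phi^*]=\tau.
\end{equation}
\end{defn}

\begin{prop}[Existence of a Scaling]\label{prop:exist}
Every reduced pair has a $u$-scaling for every $u\in[0,1)$.
\end{prop}

\begin{proof}
For $u=0$ take $(\rho^{1/2},\N(\rho),\Nc(\rho))$. Let $u>0$. For triangular $b$ and $Z>0$ on $B$, put
\[
Y:=\Tr_B\big[(Z\ot\id)Vbb^*V^*\big]>0,\qquad
\Psi(b,Z):=\log\|Y\|_\alpha+u\log\Tr Z^{-1/u}-\log\chi_\rho(b).
\]
The function $\Psi$ is smooth, and it is unchanged when $b$ or $Z$ is multiplied by a positive number. Normalize $\Tr[bb^*]=1$ and $Z=\sigma^{-u}$ with $\sigma$ a state. Then $|b_{ii}|\leq1$ and
\[
\|Y\|_\alpha\geq(\dim E)^{-u}\Tr[\sigma^{-u}\N(bb^*)]\geq(\dim E)^{-u}.
\]
On a sublevel set of $\Psi$, the number $\chi_\rho(b)$ is thus bounded away from zero. Since all $p_i>0$, the matrix $b$ stays in a compact set of invertible matrices. Hence $\N(bb^*)\geq c\id$ for some $c>0$, and $\Tr\sigma^{-u}$ is bounded. The normalized sublevel sets are therefore compact, and $\Psi$ has a minimizer $(b,\sigma^{-u})$.

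Rescale $b$ so that $\|Y\|_\alpha=1$, and put $\tau:=Y^\alpha$. Then $\Tr_B[\phi\phi^*]=\tau^{u/2}Y\tau^{u/2}=\tau$, and the differential of $\log\|Y\|_\alpha$ is $\Tr[\tau^u\,\mathrm{d}Y]$. Stationarity along $Z^{1/2}(\id+th)Z^{1/2}$, with $h$ Hermitian, gives
\[
\Tr\big[h\,(\Tr_E[\phi\phi^*]-\sigma)\big]=0.
\]
Stationarity along $b(\id+ta)$, with $a$ any upper triangular matrix, gives
\[
\Tr\big[(a+a^*)(\phi^*\phi-\rho)\big]=0.
\]
Every Hermitian matrix has the form $a+a^*$, so \eqref{eq:scaling} follows.
\end{proof}

The next proposition compares different orders. It takes the place of the interpolation argument in \cite{CGH22}. We need the Hiai--Petz inequality \cite{HP93}: for $X,Y>0$ and $r\geq0$,
\begin{equation}\label{eq:HP}
\Tr\big[X\log(X^{r/2}YX^{r/2})\big]\geq\Tr\big[X(r\log X+\log Y)\big].
\end{equation}

\begin{prop}[Saddle Point Inequalities]\label{prop:saddle}
Let $(b,\sigma,\tau)$ be a $u$-scaling and put $g:=-H(\rho)-\log\chi_\rho(b)$. For all faithful states $\sigma',\tau'$ and all $v\in[0,1)$,
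\begin{align}
\log\Delta_\rho\big(K_u(\sigma,\tau')\big)&\leq g+\log\Tr[\tau^{1-u}\tau'^{\,u}]\leq g,\label{eq:up}\\
\log\Delta_\rho\big(K_v(\sigma',\tau)\big)&\geq g+(v-u)\big(H(\sigma)-H(\tau)\big)+vD(\sigma\|\sigma').\label{eq:low}
\end{align}
In particular, for $u>0$ the pair $(\sigma,\tau)$ is the unique saddle point of $F_u$, and the saddle value is $g/u$.
\end{prop}

\begin{proof}
Since $Vb=(\sigma^{u/2}\ot\tau^{-u/2})\phi$, we have
\begin{equation}\label{eq:MN}
b^*K_v(\sigma',\tau')b=\phi^*(M\ot N)\phi,\qquad M:=\sigma^{u/2}\sigma'^{-v}\sigma^{u/2},\quad N:=\tau^{-u/2}\tau'^{\,v}\tau^{-u/2}.
\end{equation}
By Lemma~\ref{lemm:Delta}\ref{D-a},
\[
\log\Delta_\rho\big(K_v(\sigma',\tau')\big)=g+H(\rho)+\log\Delta_\rho\big(\phi^*(M\ot N)\phi\big).
\]
If $v=u$ and $\sigma'=\sigma$, then $M=\id$. The upper bound in Lemma~\ref{lemm:Delta}\ref{D-b} bounds the right-hand side by $g+\log\Tr[\tau N]$. Together with H\"older's inequality, this is \eqref{eq:up}.

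For \eqref{eq:low}, take $\tau'=\tau$, so that $N=\tau^{v-u}$. By \eqref{eq:scaling}, $\phi=J\rho^{1/2}$ with $J$ an isometry, and $\chi_\rho(\rho^{1/2})=e^{-H(\rho)}$. Lemma~\ref{lemm:Delta} and the operator Jensen inequality give
\begin{align*}
H(\rho)+\log\Delta_\rho\big(\phi^*(M\ot N)\phi\big)&=\log\Delta_\rho\big(J^*(M\ot N)J\big)\\
&\geq\Tr\big[J\rho J^*\log(M\ot N)\big]=\Tr[\sigma\log M]-(v-u)H(\tau).
\end{align*}
By \eqref{eq:HP}, $\Tr[\sigma\log M]\geq(v-u)H(\sigma)+vD(\sigma\|\sigma')$. This proves \eqref{eq:low}.

With $v=u>0$, the two inequalities say that $(\sigma,\tau)$ is a saddle point. If $(\sigma',\tau')$ is another, then $F_u(\sigma',\tau)=F_u(\sigma,\tau')=g/u$. Hence $D(\sigma\|\sigma')=0$ and $\Tr[\tau^{1-u}\tau'^{\,u}]=1$, which force $\sigma'=\sigma$ and $\tau'=\tau$.
\end{proof}

\section{Augustin Information with a Quantum Prior}\label{sec:info}

We now define the Augustin information, record its basic properties and prove \eqref{eq:dual}. Section~\ref{sec:type} relates it to type classes. Put $F_0(\sigma,\tau):=\Tr[\Nc(\rho)\log\tau]-\Tr[\N(\rho)\log\sigma]$, which is the limit of $F_u$ as $u\to0$.

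\begin{defn}
For $\rho\in\St(A)$ and $\alpha\in[1/2,\infty]$, the \emph{Augustin information} is
\[
\Ia_\alpha(\rho,\N):=H(\rho)+\inf_\sigma\sup_\tau F_u(\sigma,\tau).
\]
We also write $G_u(\rho,\N):=u\big(\Ia_\alpha(\rho,\N)-H(\rho)\big)$.
\end{defn}

Minimal dilations are unitarily equivalent, so by Lemma~\ref{lemm:reduce} the choice of $V$ is irrelevant. By Proposition~\ref{prop:saddle}, every $u$-scaling satisfies
\begin{equation}\label{eq:Gchi}
H(\rho)+G_u(\rho,\N)=-\log\chi_\rho(b).
\end{equation}

\begin{prop}[Properties of the Augustin Information]\label{prop:basic}
The following hold.
\begin{enumerate}[(a)]
\item\label{B-a} The map $(u,\rho)\mapsto\Ia_\alpha(\rho,\N)$ is continuous on $[-1,1]\times\St(A)$, and $\Ia_1(\rho,\N)=I(\rho,\N)$. In particular, the family $\{\Ia_\alpha(\cdot,\N)\}_{\alpha\in[1/2,\infty]}$ is uniformly equicontinuous.
\item\label{B-b} If $\N(X)=\sum_x\langle x|X|x\rangle W_x$, $\rho=\sum_xP(x)|x\rangle\langle x|$ and $\alpha\in(1/2,\infty)$, then $\Ia_\alpha(\rho,\N)$ equals \eqref{eq:a-cq}.
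\item\label{B-c} $\Ia_\alpha(\rho_1\ot\rho_2,\N_1\ot\N_2)=\Ia_\alpha(\rho_1,\N_1)+\Ia_\alpha(\rho_2,\N_2)$ for $\alpha\in[1/2,\infty]$.
\end{enumerate}
\end{prop}

\noindent The proof is in Appendix~\ref{sec:proofs}. Item \ref{B-a} is proved directly from the definition, while the other two use the next theorem.

\begin{theo}[Duality for Complementary Channels]\label{theo:dual}
For every $\rho$ and all $\alpha,\beta\in[1/2,\infty]$ with $1/\alpha+1/\beta=2$, identity \eqref{eq:dual} holds. Equivalently, $G_u(\rho,\N)=G_{-u}(\rho,\Nc)$.
\end{theo}

\begin{proof}
By symmetry and Proposition~\ref{prop:basic}\ref{B-a}, we may take $u\in(0,1)$, and we may take the pair to be reduced. The objective for $\Nc$ at parameter $-u$ is $-F_u(\sigma,\tau)$, now minimized over $\tau$ and maximized over $\sigma$. Thus $\Ia_\beta(\rho,\Nc)=H(\rho)-\sup_\tau\inf_\sigma F_u$. By Propositions~\ref{prop:exist} and \ref{prop:saddle}, the supremum and infimum can be exchanged.
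\end{proof}

The same exchange of $B$ and $E$ shows that, for a reduced pair, $F_u$ has a unique saddle point for $u\in(-1,0)$ as well. Its first component is the Augustin mean.

\subsection{R\'enyi Information of a Type Class}\label{sec:type}

Let $\N^n_\rho$ denote the restriction of $\N^{\ot n}$ to inputs supported on $T^n_\rho$.

\begin{theo}[Single-Letter Formula for Type Classes]\label{theo:type}
Let $\rho$ be an $n$-type and $\alpha\in(1/2,\infty)\setminus\{1\}$. Then
\[
n\Ia_\alpha(\rho,\N)-\frac{2\delta_n}{|u|}\ \leq\ \Ir_\alpha(\pi_\rho,\N^{\ot n})\ \leq\ C_\alpha(\N^n_\rho)\ \leq\ n\Ia_\alpha(\rho,\N)+\frac{2\delta_n}{|u|}.
\]
\end{theo}

The idea is that $b^{\ot n}$ acts as a scalar on $T^n_\rho$, so $V$ may be replaced there by its scaled version. After this replacement, the type class carries an inverse polynomial fraction of the total weight.

\begin{proof}[Proof of Theorem~\ref{theo:type}]
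By \ref{T1} and Lemma~\ref{lemm:reduce}, we may assume that $(\rho,\N)$ is reduced. Abbreviate $\Pi=\Pi_\rho$, $\pi=\pi_\rho$, $f=\dim T^n_\rho$, $G=G_u(\rho,\N)$ and $\delta=nH(\rho)-\log f\in[0,\delta_n]$. Let $K^{(n)}$ be the operator $K_u$ for $V^{\ot n}$, and let $(\sigma,\tau)$ be the saddle point of $F_u$. We claim that for all faithful states $\sigma_n$ on $B^{\ot n}$ and $\tau_n$ on $E^{\ot n}$,
\begin{equation}\label{eq:claim}
\frac1u\log\Tr\big[\pi K^{(n)}(\sigma^{\ot n},\tau_n)\big]-\frac{\delta}{|u|}\ \leq\ \frac{nG}{u}\ \leq\ \frac1u\log\Tr\big[\pi K^{(n)}(\sigma_n,\tau^{\ot n})\big]+\frac{\delta}{|u|}.
\end{equation}
By Theorem~\ref{theo:dual}, passing from $(\N,u)$ to $(\Nc,-u)$ interchanges the two inequalities. So let $u>0$, let $(b,\sigma,\tau)$ be a $u$-scaling, and put $\Phi=\phi^{\ot n}$.

By \eqref{eq:T} and \eqref{eq:Gchi}, $b^{\ot n}\Pi=c\Pi$ with $|c|^2=e^{-n(H(\rho)+G)}$. The $n$-fold version of \eqref{eq:MN}, with $v=u$, therefore gives
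\begin{equation}\label{eq:nfold}
\Tr\big[\pi K^{(n)}(\sigma_n,\tau_n)\big]=e^{nG+\delta}\Tr\big[\Pi\,\Phi^*(M\ot N)\Phi\,\Pi\big].
\end{equation}
If $\sigma_n=\sigma^{\ot n}$, then $M=\id$. Dropping $\Pi$ bounds the last trace by $\Tr[(\tau^{\ot n})^{1-u}\tau_n^u]\leq1$, which proves the first inequality in \eqref{eq:claim}. If $\tau_n=\tau^{\ot n}$, then $N=\id$, and the Cauchy--Schwarz inequality gives
\[
\big(\Tr[\Phi^*\Phi\,\Pi]\big)^2\leq\Tr\big[\Phi^*(M^{-1}\ot\id)\Phi\big]\cdot\Tr\big[\Pi\,\Phi^*(M\ot\id)\Phi\,\Pi\big].
\]
Here $\Tr[\Phi^*\Phi\,\Pi]=\Tr[\rho^{\ot n}\Pi]=e^{-\delta}$, and the first factor on the right equals $\Tr[(\sigma^{\ot n})^{1-u}\sigma_n^u]\leq1$. So the last trace in \eqref{eq:nfold} is at least $e^{-2\delta}$. This completes the proof of \eqref{eq:claim}.

Now let $u$ have either sign. Since $\pi^{1-u}=f^u\pi$, formula \eqref{eq:r} and the second inequality in \eqref{eq:claim} give
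\[
\Ir_\alpha(\pi,\N^{\ot n})\geq\log f+\frac{nG}u-\frac\delta{|u|}=n\Ia_\alpha(\rho,\N)-\delta-\frac\delta{|u|}.
\]
For the upper bound, choose $\sigma^{\ot n}$ in \eqref{eq:r}:
\[
C_\alpha(\N^n_\rho)\leq\sup_{\eta\in\St(T^n_\rho)}\sup_{\tau_n}\frac1u\log\Tr\big[\eta^{1-u}K^{(n)}(\sigma^{\ot n},\tau_n)\big].
\]
The trace has the form $\Tr[\eta^{1-u}Q^*(\id\ot\tau_n)^uQ]$ for a fixed operator $Q$. It is jointly concave in $(\eta,\tau_n)$ for $u\in(0,1)$ by Lieb's theorem \cite{Lie73}, and jointly convex for $u\in(-1,0)$ by Ando's theorem \cite{And79}. It is also invariant when $\eta$ and $\tau_n$ are permuted simultaneously. In both cases, averaging over $S_n$ does not decrease the objective. By \ref{T1} and Schur's lemma, the average of $\eta$ is $\pi$. The first inequality in \eqref{eq:claim} then yields $C_\alpha(\N^n_\rho)\leq\log f+nG/u+\delta/|u|\leq n\Ia_\alpha(\rho,\N)+\delta/|u|$.
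\end{proof}

\section{Properties of Auxiliary Functions}\label{sec:aux}

For $s\in(-1,1)$, the auxiliary functions of $\N$ are
\[
\Ea(s,\rho):=s\,\Ia_{\frac1{1+s}}(\rho,\N),\qquad\Er(s,\eta):=s\,\Ir_{\frac1{1+s}}(\eta,\N).
\]
We first prove concavity in the order. We then show that each function determines the other, and finally examine the dependence on the prior.

\begin{theo}[Concavity in Order]\label{theo:concave}
For every channel and every prior, $s\mapsto\Ea(s,\rho)$ is concave on $(-1,1)$. Consequently, $\Ia_\alpha(\rho,\N)$ is nondecreasing in $\alpha$.
\end{theo}

\begin{proof}[Proof of Theorem~\ref{theo:concave}]
Take the pair to be reduced and write $G_u=G_u(\rho,\N)$. Since $\Ea(s,\rho)=sH(\rho)-G_{-s}$, we must show that $G$ is convex. Let $u\in[0,1)$ and let $(b,\sigma,\tau)$ be a $u$-scaling. Taking the infimum over $\sigma'$ in \eqref{eq:low} gives
\begin{equation}\label{eq:support}
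G_v\geq G_u+(v-u)\big(H(\sigma)-H(\tau)\big),\qquad v\in[0,1).
\end{equation}
So $G$ has a supporting line at every point of $[0,1)$, and it is convex there. The same argument for $\Nc$, combined with Theorem~\ref{theo:dual}, gives convexity on $(-1,0]$.

It remains to join the two halves. Apply \eqref{eq:support} with $u=0$ to both $\N$ and $\Nc$. This gives $G_v\geq v\big(H(\N(\rho))-H(\Nc(\rho))\big)$ for all $v\in(-1,1)$. As $G_0=0$, the left derivative at $0$ is at most the right derivative, so $G$ is convex on $(-1,1)$. In particular, $G_u/u$ is nondecreasing.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:basic}\ref{B-b}, Theorem~\ref{theo:concave} contains the finite-dimensional concavity theorem of \cite{CGH22} for the sandwiched Augustin auxiliary function.
\end{remark}

For classical inputs, $\Er$ and $\Ea$ are conjugate through the relative entropy between priors; see \cite{Nak19,CHDH22}. For quantum inputs this role is taken by
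\[
D^\Delta_\alpha(\rho\|\eta):=\alpha\log\Delta_\rho(\eta^{-1/\alpha})-H(\rho),\qquad\eta>0.
\]
Lemma~\ref{lemm:Delta}\ref{D-b} gives $D^\Delta_\alpha(\rho\|\eta)\geq D(\rho\|\eta)\geq0$, and the first inequality is an equality when $\rho$ and $\eta$ commute. Divergences built from principal minors in this way also occur in \cite{Key06,AD15}.

\begin{theo}[Variational Formulas]\label{theo:var}
Let $0<|s|<1$ and $\alpha=1/(1+s)$. With $\eta$ ranging over faithful states and $\rho$ over all states on $A$,
\begin{align}
\Ea(s,\rho)&=\sup_\eta\big\{\Er(s,\eta)-(1+s)D^\Delta_\alpha(\rho\|\eta)\big\},\label{eq:varA}\\
\Er(s,\eta)&=\min_\rho\big\{\Ea(s,\rho)+(1+s)D^\Delta_\alpha(\rho\|\eta)\big\}.\label{eq:varB}
\end{align}
Moreover, $\Ea(s,\rho)\geq\Er(s,\rho)$ for every $\rho$, and $\max_\rho\Ia_\alpha(\rho,\N)=C_\alpha(\N)$.
\end{theo}

\begin{proof}[Proof of Theorem~\ref{theo:var}]
Lemma~\ref{lemm:Delta}\ref{D-c} with $Y=K_u(\sigma,\tau)$ gives, for $X>0$,
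\begin{equation}\label{eq:young}
H(\rho)+G_u(\rho,\N)\leq L_u(X,\N)+\log\Delta_\rho(X^{-1}).
\end{equation}
The right-hand side is unchanged when $X$ is rescaled. For $X=\eta^{1/\alpha}$, the inequality reads $\Er(s,\eta)\leq\Ea(s,\rho)+(1+s)D^\Delta_\alpha(\rho\|\eta)$. We must show that it is tight for each $\rho$, and that equality is attained for each $X$. By \eqref{eq:Ldual} and Theorem~\ref{theo:dual}, we may assume $u>0$.

Fix $\rho$, and take a $u$-scaling of the reduced pair. By \eqref{eq:MN}, $\Tr[bb^*K_u(\sigma,\tau')]=\Tr[\tau^{1-u}\tau'^{\,u}]\leq1$, so $L_u(bb^*,\N)\leq0$. Extend $bb^*$ to $X_\epsilon=bb^*\oplus\epsilon\id$ on $A$. Then $\log\Delta_\rho(X_\epsilon^{-1})=-\log\chi_\rho(b)$, which is the left-hand side of \eqref{eq:young}. The function $L_u$ is an infimum over $\sigma$ of continuous functions of $X$, so $\limsup_{\epsilon\to0}L_u(X_\epsilon,\N)\leq0$. This proves \eqref{eq:varA}.

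Now fix $X>0$, normalized so that $L_u(X,\N)=0$, and restrict $B$ and $E$ to the supports of $\N(X)$ and $\Nc(X)$. Repeat the proof of Proposition~\ref{prop:exist} with $bb^*=X$ held fixed, minimizing over $Z$ only. This produces $\sigma,\tau$ such that $\phi_0=(\sigma^{-u/2}\ot\tau^{u/2})VX^{1/2}$ satisfies the last two equations of \eqref{eq:scaling}. Let $(w_i)$ be an ordered eigenbasis of the faithful state $\phi_0^*\phi_0$. Let $(e_i)$ be the Gram--Schmidt orthonormalization of $(X^{1/2}w_i)$, and define a unitary by $Ue_i=w_i$. Then $(e_i)$ is an ordered eigenbasis of $\rho:=U^*\phi_0^*\phi_0U$, and $b:=X^{1/2}U$ is triangular in it. So $(b,\sigma,\tau)$ is a $u$-scaling for $\rho$ with $bb^*=X$. By \eqref{eq:Gchi}, equality holds in \eqref{eq:young}. This proves \eqref{eq:varB}.

Restricting the input space to $\supp\rho$ and taking $\eta=\rho$ in \eqref{eq:varA} gives $\Ea(s,\rho)\geq\Er(s,\rho)$. For $s>0$ this says $\Ia_\alpha\geq\Ir_\alpha$, while \eqref{eq:varA} gives $\Ia_\alpha\leq C_\alpha$. For $s<0$ it says $\Ia_\alpha\leq\Ir_\alpha$, while \eqref{eq:varB}, applied on the support of an arbitrary state $\eta$, gives $\Ir_\alpha(\eta,\N)\leq\max_\rho\Ia_\alpha(\rho,\N)$. In both cases the maxima agree.
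\end{proof}

\begin{remark}
The penalty in \eqref{eq:varA} does not involve the channel. Hence $\Ia_\alpha$ inherits the data-processing inequality $\Ia_\alpha(\rho,\M\circ\N)\leq\Ia_\alpha(\rho,\N)$ from $\Ir_\alpha$.
\end{remark}

The quantity \eqref{eq:a-cq} is concave in $P$, being an infimum of affine functions. This property does not extend to quantum priors.

\begin{prop}[Failure of Concavity in Prior]\label{prop:kink}
Let $\alpha\in(1,\infty)$. Let $\N$ be a classical-quantum channel with two input letters, for which the uniform prior does not maximize \eqref{eq:a-cq}. Put $\rho_t=\frac12\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$. Then there is $c>0$ such that, for all sufficiently small $|t|$,
\[
\Ia_\alpha(\rho_t,\N)\geq\Ia_\alpha(\rho_0,\N)+c|t|.
\]
The classical channel $W_0=(1,0)$, $W_1=(\frac12,\frac12)$ satisfies the hypothesis for every $\alpha\in(1,\infty)$.
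\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:kink}]
Reduce the pair $(\rho_0,\N)$ and let $(\sigma,\tau)$ be its saddle point. The proof of Proposition~\ref{prop:basic}\ref{B-b} shows that $K_u(\sigma',\tau)$ is diagonal for every $\sigma'$, say with entries $k_0,k_1$, and that $k_x=2^{-u}e^{uD^*_\alpha(W_x\|\sigma)}$ when $\sigma'=\sigma$. These two values differ. Otherwise, using $\sigma$ in \eqref{eq:a-cq} would show that the uniform prior is optimal. Hence
\[
h(\sigma'):=\log\frac{k_0+k_1}{2\sqrt{k_0k_1}}
\]
is continuous, nonnegative, and positive at $\sigma$. By \eqref{eq:Delta} and \eqref{eq:low},
\[
\log\Delta_{\rho_t}\big(K_u(\sigma',\tau)\big)=\log\Delta_{\rho_0}\big(K_u(\sigma',\tau)\big)+|t|h(\sigma')\geq G_u(\rho_0,\N)+uD(\sigma\|\sigma')+|t|h(\sigma').
\]
On a small neighborhood of $\sigma$ we have $h\geq c_1>0$. Outside it, $uD(\sigma\|\sigma')\geq c_2>0$ by Pinsker's inequality. Thus $G_u(\rho_t,\N)\geq G_u(\rho_0,\N)+\min\{c_1|t|,c_2\}$. Since $H(\rho_t)=H(\rho_0)-O(t^2)$, the first claim follows.

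For the example, put $a=2^{-\alpha}$ and $q=P(1)$. Sibson's formula gives $e^{u\Ir_\alpha(P,W)}=(1-q+aq)^{1/\alpha}+\frac12q^{1/\alpha}$. Its derivative at $q=\frac12$ is a positive multiple of $(1+a)^u-2(1-a)$, which is at most $(2+u)a-1<0$. At the uniform prior we therefore have $\Ia_\alpha\leq\Ir_\alpha<\max_P\Ir_\alpha=\max_P\Ia_\alpha$.
\end{proof}

\begin{remark}
It follows that $D^\Delta_\alpha$ cannot be replaced by the Umegaki relative entropy in \eqref{eq:varA} when $s<0$. That replacement would make $H(\rho)+G_u(\rho,\N)$ an infimum of affine functions of $\rho$, whereas the proof above shows that it is not concave.
\end{remark}

\section{Applications to Strong Converse Exponents}\label{sec:app}

\subsection{Entanglement-Assisted Constant Composition Codes}
An entanglement-assisted code for a channel $\M$ consists of an arbitrary state shared by sender and receiver, an encoding channel for each message, and a decoding measurement on the channel output and the receiver's share. Let $p^\star(\M,M)$ be the supremum of the average success probability over codes with $M$ messages. It is nonincreasing in $M$, because the worst messages can be discarded.

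We use two known results. Gupta and Wilde \cite{GW15} proved that, for every $\alpha>1$,
\begin{equation}\label{eq:GW}
-\log p^\star(\M,M)\geq\frac{\alpha-1}{\alpha}\big(\log M-C_\alpha(\M)\big).
\end{equation}
Li and Yao \cite[Theorem~6]{LY24} proved that, for every $R>0$,
\begin{equation}\label{eq:LY}
\limsup_{k\to\infty}-\frac1k\log p^\star\big(\M^{\ot k},\lceil e^{kR}\rceil\big)\leq\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(R-C_\alpha(\M)\big).
\end{equation}
Their statement concerns codes of asymptotic rate at least $R$. The form \eqref{eq:LY} follows from monotonicity in $M$ and continuity of the right-hand side in $R$.

A code for $\N^{\ot n}$ has \emph{constant composition} $\rho$ if every encoder produces states supported on $T^n_\rho$. Equivalently, it is a code for one use of $\N^n_\rho$. We write
\[
p^\star(n,R,\rho):=p^\star\big(\N^n_\rho,\lceil e^{nR}\rceil\big),\qquad p^\star(n,R):=p^\star\big(\N^{\ot n},\lceil e^{nR}\rceil\big).
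\]

\subsection{The Strong Converse Exponent}
Define
\[
E(R,\rho):=\sup_{-1<s<0}\big\{\Ea(s,\rho)-sR\big\}=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(R-\Ia_\alpha(\rho,\N)\big).
\]
By Proposition~\ref{prop:basic}\ref{B-a} and Theorem~\ref{theo:concave}, this function is jointly continuous, and it is positive exactly when $R>I(\rho,\N)$.

\begin{theo}[Strong Converse Exponent at Constant Composition]\label{theo:sc}
Let $R>0$. Every $n$-type $\rho$ satisfies
\begin{equation}\label{eq:converse}
p^\star(n,R,\rho)\leq e^{-nE(R,\rho)+2\delta_n}.
\end{equation}
Now let $\rho$ be any state, and let $\rho_n\to\rho$ be $n$-types such that one basis is an ordered eigenbasis of $\rho$ and of all $\rho_n$. Then
\[
\lim_{n\to\infty}-\frac1n\log p^\star(n,R,\rho_n)=E(R,\rho).
\]
\end{theo}

\begin{proof}[Proof of Theorem~\ref{theo:sc}]
Apply \eqref{eq:GW} to $\N^n_\rho$, insert the upper bound of Theorem~\ref{theo:type}, and optimize over $\alpha$. This gives \eqref{eq:converse}. By continuity of $E$, the lower limit is then at least $E(R,\rho)$.

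For achievability we place many copies of a small type class inside a large one. Let $p$ be the spectrum of $\rho$ and $\lambda^{(n)}/n$ that of $\rho_n$. Fix a large integer $l$, and define a partition $\kappa$ by $\kappa_{d+1}=0$ and
\[
\kappa_j-\kappa_{j+1}=\lfloor l(p_j-p_{j+1})\rfloor,\qquad 1\leq j\leq d.
\]
Let $m=\sum_j\kappa_j$, and let $\mu$ be the $m$-type with spectrum $\kappa/m$ in the common basis. As $l\to\infty$, we have $m/l\to1$ and $\mu\to\rho$.

Put $k=\lfloor n/(l+1)\rfloor$. For all large $n$ and all $j$,
\[
k(\kappa_j-\kappa_{j+1})\leq\frac{l}{l+1}\,n(p_j-p_{j+1})\leq\lambda^{(n)}_j-\lambda^{(n)}_{j+1}.
\]
Hence $\lambda^{(n)}-k\kappa$ is a partition of $n-km$. Let $\xi$ be a unit vector in the corresponding type class. By \eqref{eq:T},
\[
(T^m_\mu)^{\ot k}\ot\xi\subset T^n_{\rho_n}.
\]
Appending $\xi$ to the input thus turns a code for $(\N^m_\mu)^{\ot k}$ into a code of constant composition $\rho_n$ with the same success probability. For large $n$ we also have $n\leq k(l+2)$. Apply \eqref{eq:LY} to $\N^m_\mu$ at rate $(l+2)R$, and then the lower bound of Theorem~\ref{theo:type}:
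\begin{align*}
\limsup_{n\to\infty}-\frac1n\log p^\star(n,R,\rho_n)&\leq\frac1{l+1}\sup_{\alpha>1}\frac{\alpha-1}\alpha\big((l+2)R-C_\alpha(\N^m_\mu)\big)\\
&\leq\frac m{l+1}\,E\Big(\frac{l+2}mR,\mu\Big)+\frac{2\delta_m}{l+1}.
\end{align*}
As $l\to\infty$, the right-hand side tends to $E(R,\rho)$.
\end{proof}

\begin{remark}
For a classical-quantum channel and a diagonal prior, $E(R,\rho)$ is the exponent found in \cite{MO21}. The codes are different, since those of \cite{MO21} use no entanglement.
\end{remark}

The minimax identity of \cite{CGH22} follows from Sion's theorem. By Proposition~\ref{prop:kink}, $\Ea(s,\cdot)$ need not even be quasi-convex for $s<0$, so that argument is unavailable here. We use the codes instead.

\begin{coro}[A Minimax Identity]\label{coro:minimax}
For every $R>0$,
\[
\lim_{n\to\infty}-\frac1n\log p^\star(n,R)=\min_\rho\sup_{-1<s<0}\big\{\Ea(s,\rho)-sR\big\}=\sup_{-1<s<0}\min_\rho\big\{\Ea(s,\rho)-sR\big\}.
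\]
In particular, constant composition codes attain the unconstrained strong converse exponent.
\end{coro}

\begin{proof}
By \ref{T3} and the Cauchy--Schwarz inequality, $|\langle\zeta,\xi\rangle|^2\leq e^{\delta_n}\int|\langle\zeta,\Pi_\rho\xi\rangle|^2\,\mathrm{d}\nu(\rho)$ for all vectors $\zeta,\xi$. Hence every state $\gamma$ of the channel input and the receiver's share satisfies
\[
\gamma\leq e^{\delta_n}\int\Pi_\rho\gamma\Pi_\rho\,\mathrm{d}\nu(\rho).
\]
Given a code and an $n$-type $\rho$, follow each encoder by the channel $X\mapsto\Pi_\rho X\Pi_\rho+\Tr[(\id-\Pi_\rho)X]\,\pi_\rho$. The new code has constant composition $\rho$, and its encoded states dominate the operators $\Pi_\rho\gamma\Pi_\rho$. Together with \eqref{eq:converse}, this gives
\[
p^\star(n,R)\leq e^{2\delta_n}\sup_{\rho\ n\text{-type}}p^\star(n,R,\rho)\leq e^{4\delta_n-n\min_\rho E(R,\rho)}.
\]
So the lower limit is at least the min-sup, which is at least the sup-min. By Theorem~\ref{theo:var}, the sup-min is the right-hand side of \eqref{eq:LY} for $\M=\N$, and so it bounds the upper limit. The last statement follows from Theorem~\ref{theo:sc} at a minimizing $\rho$.
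\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

The sandwiched Augustin information extends to finite-dimensional channels with quantum inputs, with highest-weight spaces as type classes and $\Delta_\rho$ as the geometric average over the prior. Continuity, additivity, concavity in the order and the capacity identity carry over, and the extension gives the strong converse exponent of entanglement-assisted constant composition codes. It gains a duality under complementary channels, and for $\alpha>1$ it loses concavity in the prior. We leave the following questions open.

\begin{itemize}
\item Does the Petz R\'enyi information of $\pi_\rho$ have a single-letter limit? The Petz R\'enyi information of a channel can be strictly superadditive \cite{CB26}, so the answer may look quite different from \eqref{eq:main}.
\item Is $\rho\mapsto\Ia_\alpha(\rho,\N)$ concave for $\alpha\in[1/2,1)$?
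\item Does Theorem~\ref{theo:sc} hold for all sequences of types $\rho_n\to\rho$, without a common eigenbasis?
\item Is there a version of \eqref{eq:main} for inputs in a finite von Neumann algebra, with Fuglede--Kadison determinants in place of minors?
\end{itemize}

\appendix

\section{Proofs of Properties of the Augustin Information}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:basic}\ref{B-a}]
Describe $\rho$ by an ordered basis and an ordered spectrum. In these variables, $\log\Delta_\rho(K_u(\sigma,\tau))$ is jointly smooth in all arguments. It vanishes at $u=0$, where its $u$-derivative is $F_0(\sigma,\tau)$. Hence $F_u(\sigma,\tau)$ is jointly continuous in these variables. Ordered bases and spectra form a compact set, so passing to subsequences shows that $F$ is jointly continuous in $(u,\rho,\sigma,\tau)$.

For $\epsilon\in(0,1)$, put $\sigma^\epsilon=(1-\epsilon)\sigma+\epsilon\id/\dim B$, define $\tau^\epsilon$ likewise, and let $c_\epsilon=-\log(1-\epsilon)$. Operator monotonicity of $x^{|u|}$, together with monotonicity and homogeneity of $\Delta_\rho$, gives
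\[
F_u(\sigma^\epsilon,\tau)\leq F_u(\sigma,\tau)+c_\epsilon,\qquad F_u(\sigma,\tau^\epsilon)\geq F_u(\sigma,\tau)-c_\epsilon
\]
for $0<|u|\leq1$. By continuity, the same holds for $u=0$. Restricting the optimization to $\sigma\geq\epsilon\id/\dim B$ and $\tau\geq\epsilon\id/\dim E$ therefore changes $\inf\sup F_u$ by at most $c_\epsilon$. The restricted value is a min-max of a continuous function over compact sets, so it is continuous in $(u,\rho)$. Letting $\epsilon\to0$ exhibits $\Ia_\alpha$ as a uniform limit of continuous functions. Finally, $\inf_\sigma\sup_\tau F_0=H(\N(\rho))-H(\Nc(\rho))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}\ref{B-b}]
At $\alpha=1$, both sides are the Holevo quantity. Let $0<|u|<1$. The compression argument of Lemma~\ref{lemm:reduce} also applies to \eqref{eq:a-cq}, so we may take the pair to be reduced. Then $E=\bigoplus_xE_x$ and $V|x\rangle=w_x$, where $w_x\in B\ot E_x$ is a minimal purification of $W_x$.

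For a diagonal unitary $U=\sum_xz_x|x\rangle\langle x|$, put $\tilde U=\bigoplus_xz_x\id_{E_x}$. Then $K_u(\sigma,\tilde U^*\tau\tilde U)=U^*K_u(\sigma,\tau)U$, so $F_u$ is invariant under $\tau\mapsto\tilde U^*\tau\tilde U$ by Lemma~\ref{lemm:Delta}\ref{D-a}. Since the saddle point is unique, its component $\tau$ is block diagonal. The saddle value is therefore unchanged if we only allow $\tau=\bigoplus_xq_x\tau_x$, with $q$ a probability vector and $\tau_x$ states. For such $\tau$, the matrix $K_u(\sigma,\tau)$ is diagonal, and
\[
F_u(\sigma,\tau)=\sum_xP(x)\log q_x+\sum_xP(x)\,\frac1u\log\big\langle w_x,(\sigma^{-u}\ot\tau_x^u)w_x\big\rangle.
\]
The first sum has the unique maximizer $q=P$, with value $-H(P)$. As in the derivation of \eqref{eq:r}, the supremum of the second sum over the $\tau_x$ is $\sum_xP(x)D^*_\alpha(W_x\|\sigma)$. Adding $H(\rho)=H(P)$ and minimizing over $\sigma$ gives \eqref{eq:a-cq}.
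\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}\ref{B-c}]
By item \ref{B-a} and Theorem~\ref{theo:dual}, it suffices to treat $u\in(0,1)$ and reduced pairs. Take $u$-scalings $(b_i,\sigma_i,\tau_i)$ of the two pairs. Order the product eigenbasis by decreasing eigenvalues of $\rho_1\ot\rho_2$, breaking ties lexicographically. If $i\leq i'$ and $j\leq j'$, then $(i,j)$ comes no later than $(i',j')$, so $b_1\ot b_2$ is triangular. Hence $(b_1\ot b_2,\sigma_1\ot\sigma_2,\tau_1\ot\tau_2)$ is a $u$-scaling of the product pair. Since $\chi_{\rho_1\ot\rho_2}(b_1\ot b_2)=\chi_{\rho_1}(b_1)\chi_{\rho_2}(b_2)$, the claim follows from \eqref{eq:Gchi}.
\end{proof}

\end{document}
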